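\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newtheorem{theorem}{Theorem}

\title{A Max--Min Principle over Layer-wise Gauges for Ising Restricted and Deep Boltzmann Machines with Gaussian Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the constructive cavity functional of a Gaussian Boltzmann machine computes when its gauge is held fixed. A gauge is a monotone curve \(\gamma\) from \(\zero\) to \(\one\) in \([0,1]^K\), recording the order in which the spins of the \(K\) layers enter the blankets. Minimizing over blanket sizes and Poisson exponents gives
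\[
\cG(\gamma)=\inf\bigl\{\cP^{\mathrm{CCM}}(\zeta,\bq):\ \bq_\ell\in\gamma\text{ for all }\ell\bigr\}.
\]
For two or three layers we prove that Guerra's inequality holds in reverse: every gauge gives a lower bound on the pressure \(F\), and
\[
F=\max_\gamma\ \cG(\gamma)
\]
at every temperature and for all deterministic layer fields. For four or more layers, at zero field, this identity is false at every point outside the annealed region. It is restored by splitting the couplings into \(\lfloor K/2\rfloor\) groups, each with its own gauge and blankets, and fewer groups do not suffice. At zero field the restored functional is concave in the gauges and convex in the remaining variables. For connected homogeneous interactions of any degree, the ungrouped identity holds for all temperatures and layer proportions exactly when the covariance polynomial is log-concave. The proofs start from the pressure formulas of Chen, Issa and Mourrat and, for nonzero fields, of Boursier and Mourrat.
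\end{abstract}

\section{Introduction}\label{sec:intro}

The Constructive Cavity Method (CCM) produces a Parisi-type functional by cutting the spins into an ordered family of blankets. Franchini, Concetti, Bardella and Pan~\cite{FCBP} carried it out for restricted and deep Boltzmann machines (RBM/DBM), leaving aside the selection of the physical value. In the Sherrington--Kirkpatrick (SK) model every trial value is an upper bound and the pressure is the minimum~\cite{Guerra,Talagrand}. The same is true for convex multi-species models~\cite{BCMT,Panchenko}, but not for bipartite ones~\cite{Mourrat21}. The pressure of non-convex Ising models has recently been identified through other functionals, defined on pairs of paths~\cite{CIM} or on martingales~\cite{BM}.

The question of this paper comes from the blanket construction, in which two separate choices are made. One first orders the spins. The fractions of the \(K\) layers used so far then trace a continuous, componentwise nondecreasing curve \(\gamma\subset[0,1]^K\) from \(\zero\) to \(\one\). Adapting the language of~\cite{FCBP}, we call such a curve a \emph{gauge}; their balanced gauge is the diagonal. One then chooses the cuts \(\bq_\ell\in\gamma\) and the Poisson exponents \(\zeta_\ell\), which is a scalar problem as in the SK model. What does its solution say about the pressure when the gauge is arbitrary?

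The answer depends on the number of positive eigenvalues of the coupling matrix. Let the layers have proportions \(\lambda_p>0\) and coupling strengths \(\beta_p>0\). Put \(\Lambda=\operatorname{diag}(\lambda_p)\), let \(M_0\) be the symmetric matrix whose only nonzero entries are \((M_0)_{p,p+1}=(M_0)_{p+1,p}=\beta_p^2\), and set
\[
M=2M_0\Lambda,\qquad M_1=\Lambda M_0\Lambda .
\]
A \emph{grouping} is a decomposition \(M_1=A_1+\dots+A_n\) into nonzero symmetric matrices with nonnegative entries. Give group \(j\) its own cuts \(\zero=\bq_{j,0}\le\dots\le\bq_{j,r}=\one\), take common exponents \(0\le\zeta_0\le\dots\le\zeta_{r-1}\le1\), and define
\begin{equation}\label{eq:ccm}
\cP^{\mathrm{CCM}}(\zeta,\bq)=\log2+\sum_{p=1}^K\lambda_pX_0^{(p)}
-\frac12\sum_{j=1}^n\sum_{\ell=0}^{r-1}\zeta_\ell
\bigl(\bq_{j,\ell+1}^\top A_j\bq_{j,\ell+1}-\bq_{j,\ell}^\top A_j\bq_{j,\ell}\bigr).
\end{equation}
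Here \(X_\ell^{(p)}=\zeta_\ell^{-1}\log\E_{\ell+1}\exp(\zeta_\ell X_{\ell+1}^{(p)})\), read as a plain average when \(\zeta_\ell=0\), and
\[
X_r^{(p)}=\log\cosh\Bigl(h^{(p)}+\sum_{\ell=1}^r\eta_\ell\sqrt{Q_\ell^{(p)}-Q_{\ell-1}^{(p)}}\Bigr),
\qquad
Q_\ell^{(p)}=\frac2{\lambda_p}\sum_{j=1}^n(A_j\bq_{j,\ell})_p .
\]
The \(\eta_\ell\) are independent standard Gaussians, \(\E_\ell\) integrates \(\eta_\ell\), and \(h^{(p)}\) is the deterministic field of layer \(p\). For \(n=1\) this is the functional of~\cite{FCBP}. Let \(\cG(\gamma_1,\dots,\gamma_n)\) be the infimum of \eqref{eq:ccm} over \(r\), \(\zeta\) and cuts \(\bq_{j,\ell}\in\gamma_j\), and let \(F\) be the limiting pressure.

\begin{theorem}\label{thm:main}
Suppose that each \(A_j\) has exactly one positive eigenvalue. Then, for arbitrary fields,
\begin{equation}\label{eq:maxmin}
F=\max_{\gamma_1,\dots,\gamma_n}\cG(\gamma_1,\dots,\gamma_n),
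\end{equation}
and the maximum is attained with \(\gamma_1=\dots=\gamma_n\). Such a grouping exists with \(n=\lfloor K/2\rfloor\). In particular, no grouping is needed for \(K=2,3\).
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let all fields vanish, and let \(\rho(M)\) be the spectral radius of \(M\). If \(\rho(M)\le1\), then \eqref{eq:maxmin} holds for every grouping. If \(\rho(M)>1\) and some \(A_j\) has at least two positive eigenvalues, then its right side is strictly larger than \(F\). The eigenvalue condition holds for every grouping with \(n<\lfloor K/2\rfloor\), and so for the ungrouped functional whenever \(K\ge4\).
\end{theorem}

\begin{theorem}\label{thm:saddle}
Let all fields vanish and let each \(A_j\) have exactly one positive eigenvalue. In the coordinates of Section~\ref{sec:saddle}, where cuts and exponents are encoded by \(n\) probability measures on \([0,1]\), the functional is concave in the gauges and convex in the measures. The maximum and the minimum can be exchanged. For \(n=1\), this expresses \(F\) as the minimum of a strictly convex functional of one probability measure on \([0,1]\).
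\end{theorem}

The same mechanism applies to interactions of higher order. Section~\ref{sec:model} defines the model and \(\cG\) for a covariance polynomial \(\xi=\xi_1+\dots+\xi_n\), where the \(\xi_j\) are nonzero and homogeneous, of degree at least two, with nonnegative coefficients. Log-concavity always refers to \((0,\infty)^K\). A polynomial is \emph{connected} if the graph on \(\{1,\dots,K\}\) joining variables that share a monomial is connected.

\begin{theorem}\label{thm:general}
\textup{(i)} If every \(\xi_j\) is log-concave, then \eqref{eq:maxmin} holds for arbitrary fields, and a common gauge attains the maximum.

\textup{(ii)} Let \(\Xi\) be connected and homogeneous, of degree at least two, with nonnegative coefficients. At zero field, \(F=\max_\gamma\cG(\gamma)\) holds for \(\xi(\bq)=\beta^2\,\Xi(\Lambda\bq)\), for all \(\beta>0\) and all layer proportions, if and only if \(\Xi\) is log-concave.
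\end{theorem}

Monomials are log-concave. Part (i) therefore covers every pure multi-species model without grouping, and every finite mixture after grouping.

Sections~\ref{sec:model} and~\ref{sec:inputs} set up the functional and state the results that we quote. Sections~\ref{sec:lower} and~\ref{sec:exact} prove the two halves of \eqref{eq:maxmin}. Sections~\ref{sec:optimal} and~\ref{sec:overshoot} prove the converse statements, and Section~\ref{sec:saddle} proves Theorem~\ref{thm:saddle}. The remaining sections give checks, a selection test, and a comparison with earlier formulas.

\section{The model and the grouped functional}\label{sec:model}

Divide \(N\) Ising spins into layers \(L_1,\dots,L_K\), with \(K\ge2\) and \(|L_p|/N\to\lambda_p\). With independent standard Gaussian couplings, the RBM/DBM Hamiltonian and its pressure are
\[
H_N(\sigma)=\sqrt{\frac2N}\sum_{p=1}^{K-1}\beta_p\sum_{i\in L_p}\sum_{i'\in L_{p+1}}J_{ii'}\sigma_i\sigma_{i'},
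\]
\[
F=\lim_{N\to\infty}\frac1N\E\log\sum_\sigma\exp\Bigl(H_N(\sigma)+\sum_ph^{(p)}\sum_{i\in L_p}\sigma_i\Bigr).
\]
If \(R_p=(\lambda_pN)^{-1}\sum_{i\in L_p}\sigma_i\sigma_i'\), then \(\E H_N(\sigma)H_N(\sigma')=N\xi(R)\) with \(\xi(\bq)=\bq^\top M_1\bq\). We allow any centered Gaussian Hamiltonian with covariance \(N\xi(R)\), where \(\xi=\sum_j\xi_j\) is as in the introduction. The Boltzmann machine is the case \(\xi_j(\bq)=\bq^\top A_j\bq\). Write
\[
F_0=\log2+\tfrac12\xi(\one),\qquad d_p=\partial_p\xi(\one)/\lambda_p,\qquad
\theta_j(\bb)=\bb\cdot\nabla\xi_j(\bb)-\xi_j(\bb),
\]
and denote the tangent plane to \(\xi_j\) at \(\bb\) by
\[
T_j(\ba;\bb)=\ba\cdot\nabla\xi_j(\bb)-\theta_j(\bb).
\]
The polynomial \(\xi_j\) is log-concave if and only if its Hessian has exactly one positive eigenvalue at every point of \((0,\infty)^K\)~\cite[Section~2]{BH}.

Fix \(D>\max(1,d_1,\dots,d_K)\). For a probability measure \(\nu\) on \([0,D]\), solve
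\[
\partial_t\Phi_\nu+\tfrac12\bigl(\partial_y^2\Phi_\nu+\nu([0,t])(\partial_y\Phi_\nu)^2\bigr)=0,
\qquad \Phi_\nu(D,y)=\log\cosh y,
\]
and put \(\psi_p(\nu)=D/2-\Phi_\nu(0,h^{(p)})\). This number does not change when \(D\) is increased. For a bounded nondecreasing path \(Q:[0,1)\to[0,\infty)\), we write \(\psi_p(Q)\) for the value at the law of \(Q\) under Lebesgue measure.

A \emph{profile} is a nondecreasing path \([0,1)\to[0,1]^K\). For profiles \(\bq_1,\dots,\bq_n\), set
\begin{equation}\label{eq:P}
\cP=F_0-\sum_p\lambda_p\psi_p(Q^{(p)})+\frac12\sum_j\int_0^1\theta_j(\bq_j(x))\,dx,
\qquad
Q^{(p)}=\frac1{\lambda_p}\sum_j\partial_p\xi_j(\bq_j).
\end{equation}
We write \(\cP(\bq)\) when all the profiles equal \(\bq\). Suppose that \(\bq_j=\bq_{j,\ell}\) on \([\zeta_{\ell-1},\zeta_\ell)\), with \(\zeta_{-1}=0\) and \(\zeta_r=1\). The Cole--Hopf formula gives \(X_0^{(p)}=d_p/2-\psi_p(Q^{(p)})\), and summation by parts turns \eqref{eq:P} into \eqref{eq:ccm}. We define
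\[
\cG(\gamma_1,\dots,\gamma_n)=\min\{\cP:\ \bq_j\text{ takes its values in }\gamma_j\text{ for each }j\}.
\]
The admissible profiles form a compact subset of \(L^1\) in which step profiles are dense, and \(\cP\) is continuous by (a) below. Thus the minimum exists and agrees with the earlier definition.

\section{One-site martingales and formulas for the pressure}\label{sec:inputs}

Let \(B\) be a Brownian motion on \([0,D]\), and let \(\phi^*\) be the convex conjugate of \(\log\cosh\). For a martingale \(\alpha\) in the filtration of \(B\), with values in \([-1,1]\), put
\[
\chi_\alpha(t)=\int_0^t\E\alpha_s^2\,ds,\qquad
c_p(\alpha)=\E\bigl[\alpha_D(h^{(p)}+B_D)-\phi^*(\alpha_D)\bigr]-\tfrac12\bigl(D-\chi_\alpha(D)\bigr).
\]
The function \(\chi_\alpha\) is convex, with slopes in \([0,1]\). We use four known one-site facts.

\begin{enumerate}[label=(\alph*)]
\item One has \(|\psi_p(Q)-\psi_p(Q')|\le\frac12\|Q-Q'\|_{L^1}\)~\cite{Guerra}. The map \(\nu\mapsto\psi_p(\nu)\) is strictly concave~\cite{AC}.

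\item One has~\cite{Uninvert}
\begin{equation}\label{eq:onesite}
-\psi_p(\nu)=\max_\alpha\Bigl\{c_p(\alpha)-\frac12\int\chi_\alpha\,d\nu\Bigr\}.
\end{equation}
A maximizer is \(\alpha^\nu_t=\partial_y\Phi_\nu(t,Y_t)\), where \(dY_t=\nu([0,t])\alpha_t^\nu\,dt+dB_t\) and \(Y_0=h^{(p)}\). The one-sided derivative of \(\psi_p\) at \(\nu\) towards \(\nu'\) is \(\frac12\int\chi_{\alpha^\nu}\,d(\nu'-\nu)\)~\cite{WKChen}.

\item At zero field, \(g_\nu(t)=\E(\alpha_t^\nu)^2\) is \(C^1\), with \(g_\nu(0)=0\), \(g_\nu<1\) and
\(g_\nu'(t)=\E[\partial_y^2\Phi_\nu(t,Y_t)^2]\in(0,1]\).
It depends continuously on \(\nu\) in the uniform norm; see~\cite[Section~2]{Lopatto}.

\item At zero field, \(\psi_p\) is convex in the path. If \(Q\) has law \(\nu\), then
\[
\psi_p(Q')\ge\psi_p(Q)+\frac12\int_0^1g_\nu(Q)\,(Q'-Q)\,dx .
\]
This is \cite[Propositions~2.2 and~2.5]{CIM}, extended from step paths by (a) and (c).
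\end{enumerate}

By strict concavity, one martingale cannot be a maximizer in \eqref{eq:onesite} for two different measures. We also use the rearrangement inequality of Lorentz~\cite{Lorentz}. Among bounded random vectors with given one-dimensional marginals, the mean of a continuous supermodular function is largest when all coordinates are nondecreasing functions of one uniform variable.

For \(\bm\alpha=(\alpha_1,\dots,\alpha_K)\) and \(\ba\in[0,1]^K\), define
\[
f_p(u)=\lambda_p\max_{0\le t\le D}\{ut-\chi_{\alpha_p}(t)\},\qquad
f(\ba)=\sum_pf_p(a_p),\qquad
m=\max_{[0,1]^K}(\xi-f),
\]
\[
\cL(\bm\alpha)=F_0+\sum_p\lambda_pc_p(\alpha_p)-\frac m2 .
\]
At zero field, the theorem of Chen, Issa and Mourrat~\cite[Theorem~1.1]{CIM} reads, in our normalization,
\begin{equation}\label{eq:hopf}
F=F_0+\inf_{\bq}\sup_{Q}\Bigl\{\sum_p\lambda_p\Bigl(\frac12\int_0^1q^{(p)}Q^{(p)}dx-\psi_p(Q^{(p)})\Bigr)-\frac12\int_0^1\xi(\bq)\,dx\Bigr\}.
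\end{equation}
Here \(\bq\) is a profile and the \(Q^{(p)}\) are arbitrary bounded nonnegative nondecreasing paths. Paths \(\bq\) leaving the unit cube can be omitted, since by (a) they give an infinite supremum. For arbitrary fields, the martingale formula of Boursier and Mourrat~\cite{BM} takes the form
\begin{equation}\label{eq:BM}
F=\sup_{\bm\alpha}\cL(\bm\alpha).
\end{equation}
We quote \eqref{eq:BM} only for nonzero fields. At zero field it is deduced from \eqref{eq:hopf} in Section~\ref{sec:optimal}, independently of Sections~\ref{sec:lower} and~\ref{sec:exact}.

\section{The reversed bound}\label{sec:lower}

Fix gauges \(\gamma_1,\dots,\gamma_n\). For a probability measure \(\pi\) on \(\gamma_1\times\dots\times\gamma_n\), let \(\nu_p\) be the law of \(\lambda_p^{-1}\sum_j\partial_p\xi_j(\bb_j)\), and extend \eqref{eq:P} by
\[
\cP[\pi]=F_0-\sum_p\lambda_p\psi_p(\nu_p)+\frac12\sum_j\int\theta_j(\bb_j)\,d\pi .
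\]
By (a), this is continuous and convex in \(\pi\).

The extension does not lower the minimum. Each gauge is totally ordered, so the \(j\)-th marginal of \(\pi\) is the law of a profile \(\bq_j\) on \(\gamma_j\). Replace \(\pi\) by the joint law of these profiles. The last term is unchanged. Since \(\chi_\alpha(y_1+\dots+y_n)\) is supermodular, no integral \(\int\chi_\alpha\,d\nu_p\) decreases, and by \eqref{eq:onesite} no \(\psi_p(\nu_p)\) decreases. Hence
\begin{equation}\label{eq:relax}
\cP(\bq_1,\dots,\bq_n)=\min\{\cP[\pi]:\ \text{the \(j\)-th marginal of \(\pi\) is the law of \(\bq_j\), for each \(j\)}\},
\end{equation}
and \(\cG(\gamma_1,\dots,\gamma_n)=\min_\pi\cP[\pi]\).

Given \(\bm\alpha\), put
\begin{equation}\label{eq:W}
\begin{aligned}
W(\bb_1,\dots,\bb_n)
&=\sum_p\lambda_p\chi_{\alpha_p}\Bigl(\frac1{\lambda_p}\sum_j\partial_p\xi_j(\bb_j)\Bigr)-\sum_j\theta_j(\bb_j)\\
&=\max_{\ba\in[0,1]^K}\Bigl\{\sum_jT_j(\ba;\bb_j)-f(\ba)\Bigr\}.
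\end{aligned}
\end{equation}
The second line is convex duality for the \(\chi_{\alpha_p}\). Formula \eqref{eq:onesite} gives
\begin{equation}\label{eq:key}
\cP[\pi]\ge\cL(\bm\alpha)+\frac12\int(m-W)\,d\pi ,
\end{equation}
with equality exactly when each \(\alpha_p\) is a maximizer for \(\nu_p\).

Take a minimizing \(\pi\) and \(\alpha_p=\alpha^{\nu_p}\). By (b), the derivative of \(\cP\) towards \(\pi'\) is \(-\frac12\int W\,d(\pi'-\pi)\). It is nonnegative for all \(\pi'\), so \(\pi\) is carried by the maximizers of \(W\). Therefore
\begin{equation}\label{eq:Gdual}
\cG(\gamma_1,\dots,\gamma_n)=\cL(\bm\alpha)+\frac12\Bigl(m-\max_{\gamma_1\times\dots\times\gamma_n}W\Bigr).
\end{equation}

Now assume that the \(\xi_j\) are log-concave, and let \(\ba\) maximize \(\xi-f\). The curve \(\gamma_j\) runs from \(\zero\) to \(\one\), so it contains a point \(\bb_j\) with \(\xi_j(\bb_j)=\xi_j(\ba)\). Log-concavity, extended to the closed orthant by continuity, gives \(\xi_j\ge\xi_j(\bb_j)\) on the segment from \(\bb_j\) to \(\ba\). Differentiating at \(\bb_j\), we obtain
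\[
T_j(\ba;\bb_j)=\xi_j(\bb_j)+(\ba-\bb_j)\cdot\nabla\xi_j(\bb_j)\ge\xi_j(\ba).
\]
By \eqref{eq:W}, \(W(\bb_1,\dots,\bb_n)\ge m\). Together with \eqref{eq:Gdual} and \eqref{eq:BM}, this proves
\begin{equation}\label{eq:reversed}
\cG(\gamma_1,\dots,\gamma_n)\le F\qquad\text{for all gauges.}
\end{equation}

\section{Construction of an exact gauge}\label{sec:exact}

\subsection*{The potentials of a gauge}

Let \(\gamma\) be any gauge. For \(u\in[0,1]\), let \(\gamma[p,u]\) be its smallest point with \(p\)-th coordinate \(u\). Define
\[
k_{j,p}(a)=\int_0^a\partial_p\xi_j(\gamma[p,u])\,du,\qquad k_j(\ba)=\sum_pk_{j,p}(a_p).
\]
Parametrized by the sum of its coordinates, \(\gamma\) is Lipschitz, and integration along it gives \(k_j=\xi_j\) on \(\gamma\). The integrand above is nondecreasing. For \(\bb\in\gamma\), it is at most \(\partial_p\xi_j(\bb)\) when \(u<b_p\), and at least \(\partial_p\xi_j(\bb)\) when \(u>b_p\). Thus \(k_j\) is convex and \(\nabla\xi_j(\bb)\) is a subgradient at \(\bb\):
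\begin{equation}\label{eq:tangent}
T_j(\ba;\bb)\le k_j(\ba)\qquad\text{for }\bb\in\gamma,\ \ba\in[0,1]^K .
\end{equation}

\subsection*{The contact gauge}

We claim the following. \emph{Let \(\widehat f(\ba)=\sum_p\widehat f_p(a_p)\) be continuous with \(\widehat f\ge\xi\) on \([0,1]^K\), and let \(C\) be a totally ordered set, possibly empty, on which \(\widehat f=\xi\). Then some gauge \(\gamma\supset C\) has potentials satisfying}
\begin{equation}\label{eq:contact}
k_1+\dots+k_n\le\widehat f\qquad\text{on }[0,1]^K .
\end{equation}

For \(p=1,\dots,K\) in turn, replace \(\widehat f_p(u)\) by
\begin{equation}\label{eq:tighten}
\max_{\ba:\,a_p=u}\Bigl\{\xi(\ba)-\sum_{p'\ne p}\widehat f_{p'}(a_{p'})\Bigr\}.
\end{equation}
This function is Lipschitz and no larger than the old one. The inequality \(\widehat f\ge\xi\) is preserved, and so is every point of equality. After step \(p\), every \(u\in[0,1]\) is the \(p\)-th coordinate of such a point. Let \(\widehat Z\) be the final, compact, set of equality.

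The mixed derivatives of \(\xi\) are nonnegative, so \(\xi-\widehat f\) is supermodular. Its set of maximizers \(\widehat Z\) is therefore closed under the coordinatewise operations \(\vee\) and \(\wedge\). In particular it contains \(\zero\) and \(\one\). Let \(\gamma\) be a maximal totally ordered subset of \(\widehat Z\) containing \(C\). It is closed and contains \(\zero\) and \(\one\).

Suppose that \(\gamma\) had two consecutive points \(\bb\le\bb'\), \(\bb\ne\bb'\). Choose \(p\) and \(\ba\in\widehat Z\) with \(b_p<a_p<b_p'\). Then \((\ba\vee\bb)\wedge\bb'\) belongs to \(\widehat Z\) and lies strictly between them, contradicting maximality. Hence the sum of the coordinates maps \(\gamma\) homeomorphically onto \([0,K]\), and \(\gamma\) is a gauge.

The function \(\xi-\widehat f\) is maximal at \(\gamma[p,u]\), so \(\widehat f_p'(u)=\partial_p\xi(\gamma[p,u])\) for almost every \(u\). Also \(\widehat f(\zero)=0\). The final \(\widehat f\) thus equals \(\sum_jk_j\), which proves the claim.

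\subsection*{The max--min identity}

For any \(\bm\alpha\), apply the claim to \(\widehat f=f+m\). By \eqref{eq:W}, \eqref{eq:tangent} and \eqref{eq:contact}, we have \(W\le m\) on \(\gamma^n\). Then \eqref{eq:key} gives \(\cG(\gamma,\dots,\gamma)\ge\cL(\bm\alpha)\). Gauges parametrized by their coordinate sum form a compact set in the uniform norm, and \(\cG\) is continuous on it by (a). So \eqref{eq:BM} yields, for every grouping,
\begin{equation}\label{eq:upper}
\max_\gamma\cG(\gamma,\dots,\gamma)\ge F .
\end{equation}
Together with \eqref{eq:reversed}, this proves Theorem~\ref{thm:general}(i).

A quadratic form \(\xi_j\) with one positive eigenvalue is log-concave. For the DBM, collect the couplings incident to each even layer:
\[
\xi_j(\bq)=\lambda_{2j}\,q^{(2j)}\,(M\bq)_{2j},\qquad j=1,\dots,\lfloor K/2\rfloor .
\]
These forms sum to \(\bq^\top M_1\bq\). Each is a product of two nonnegative linear forms, so it has exactly one positive eigenvalue. Theorem~\ref{thm:main} follows.

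\section{The optimal profile at zero field}\label{sec:optimal}

From now on all fields vanish. Call a profile \(\bq\) \emph{stationary} if \(q^{(p)}=g_{\nu_p}(Q^{(p)})\) almost everywhere, where \(Q^{(p)}=\partial_p\xi(\bq)/\lambda_p\) has law \(\nu_p\). For such a profile, (d) shows that these paths attain the supremum in \eqref{eq:hopf}. As observed in~\cite{CIM}, it follows that
\begin{equation}\label{eq:stat}
F\le\cP(\bq)\qquad\text{for every stationary }\bq .
\end{equation}

Next take any \(\bm\alpha\) and any profile \(\bq\). Let \(Q^{(p)}(x)\) be the largest maximizer in the definition of \(f_p(q^{(p)}(x))\); it is nondecreasing in \(x\). By \eqref{eq:onesite}, the expression in braces in \eqref{eq:hopf} is at least \(\sum_p\lambda_pc_p(\alpha_p)+\frac12\int(f-\xi)(\bq)\,dx\). Hence
\begin{equation}\label{eq:Llower}
F\ge\cL(\bm\alpha)\qquad\text{for every }\bm\alpha .
\end{equation}

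We now make the two bounds meet. For a probability measure \(\varpi\) on \([0,1]^K\), let \(\nu_p\) be the law of \(\partial_p\xi/\lambda_p\). Take \(\alpha_p=\alpha^{\nu_p}\), and let \(Z\) be the set of maximizers of \(\xi-f\). By (c), \(f_p\) is \(C^1\), with \(f_p'=\lambda_pg_{\nu_p}^{-1}\) on \([0,g_{\nu_p}(D)]\) and \(f_p'=\lambda_pD\) beyond. Since \(f_p'(0)=0\le\partial_p\xi<\lambda_pD=f_p'(1)\), every \(\ba\in Z\) satisfies
\begin{equation}\label{eq:fixed}
\partial_p\xi(\ba)=f_p'(a_p),\qquad\text{that is,}\qquad a_p=g_{\nu_p}\bigl(\partial_p\xi(\ba)/\lambda_p\bigr).
\end{equation}
Assign to \(\varpi\) the set of probability measures on \(Z\). This correspondence has nonempty convex values, and its graph is closed by (c). The Kakutani--Fan--Glicksberg theorem gives a \(\varpi\) carried by its own set \(Z\). Denote its martingales by \(\bm\alpha^*\).

Let \(\bq^*\) be the profile whose coordinates are the quantile functions of the marginals of \(\varpi\). Rearrangement gives \(\int(\xi-f)(\bq^*)\,dx\ge m\), so \(\bq^*\in Z\) almost everywhere. By \eqref{eq:fixed}, \(\partial_p\xi(\bq^*)/\lambda_p=f_p'(q^{*(p)})/\lambda_p\) still has law \(\nu_p\). Thus \(\bq^*\) is stationary. For \(\bb\in Z\), equation \eqref{eq:fixed} shows that the concave maximization defining \(W(\bb,\dots,\bb)\) is solved by \(\ba=\bb\), so \(W(\bb,\dots,\bb)=m\). The equality case of \eqref{eq:key} gives \(\cP(\bq^*)=\cL(\bm\alpha^*)\). With \eqref{eq:stat} and \eqref{eq:Llower},
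\begin{equation}\label{eq:optimal}
F=\cP(\bq^*)=\cL(\bm\alpha^*).
\end{equation}
This proves \eqref{eq:BM} at zero field.

Write \(\be=\bq^*(1-)\). It belongs to \(Z\), and \(e_p<1\) by \eqref{eq:fixed}. Since \(\bq^*\) attains the infimum in \eqref{eq:hopf}, the choice \(Q=0\) gives
\begin{equation}\label{eq:top}
F\ge\log2+\tfrac12\bigl(\xi(\one)-\xi(\be)\bigr).
\end{equation}

\section{The effect of a second positive eigenvalue}\label{sec:overshoot}

\emph{Suppose that \(\xi\) is connected, that \(\be\in(0,1)^K\), and that \(\nabla^2\xi_1(\be)\) has at least two positive eigenvalues. Then there are gauges \(\gamma',\gamma\) with}
\begin{equation}\label{eq:overshoot}
\cG(\gamma',\gamma,\dots,\gamma)>F .
\end{equation}
In the proof, \(f\), \(m\) and \(W\) belong to \(\bm\alpha^*\). Appendix~\ref{app:arc} provides a gauge \(\gamma\) with \(\sum_jk_j\le f+m\) that contains a \(C^1\) arc \(\bc(u)\), \(|u|\le u_0\). The arc satisfies \(\bc(0)=\be\), and all components of \(\dot\bc\) are positive.

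\subsection*{Deformation of the gauge}

Let \(I\) be the set of variables appearing in \(\xi_1\), and let \(A(\bb)\) be the Hessian of \(\xi_1\) in these variables. For \(p\in I\), the potential \(k_{1,p}\) is \(C^2\) near \(e_p\), with
\begin{equation}\label{eq:kpp}
k_{1,p}''(c_p)=\bigl(A(\bc)\dot\bc\bigr)_p/\dot c_p>0 .
\end{equation}
Every \(\bb\in\gamma\setminus\{\be\}\) differs from \(\be\) in all coordinates. For such \(\bb\), inequality \eqref{eq:tangent} with \(j=1\) is therefore strict at \(\ba=\be\). We construct a gauge \(\gamma'\) such that
\begin{equation}\label{eq:goal}
T_1(\,\cdot\,;\bb)\le k_1\quad\text{and}\quad T_1(\be;\bb)<k_1(\be)
\qquad\text{for every }\bb\in\gamma' .
\end{equation}
Let \(\varphi\ge0\) be a smooth function with small support and \(\varphi(0)>0\).

Suppose first that \(A=A(\be)\) is irreducible. Put
\[
w(\bb)=\max_{\ba}\{T_1(\ba;\bb)-k_1(\ba)\}
=\sum_{p\in I}k_{1,p}^*\bigl(\partial_p\xi_1(\bb)\bigr)-\theta_1(\bb),
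\]
where the star denotes the convex conjugate on \([0,1]\). By \eqref{eq:kpp}, \(w\) is \(C^2\) near \(\be\). In the variables \(I\), its gradient is \(A(\bb)(\mathbf z(\bb)-\bb)\), with \(z_p(\bb)=(k_{1,p}^*)'(\partial_p\xi_1(\bb))\). On the arc we have \(\mathbf z(\bb)=\bb\), so both \(w\) and \(\nabla w\) vanish there. Moreover,
\[
\nabla^2w(\be)=A\Delta A-A,\qquad \Delta=\operatorname{diag}\bigl(1/k_{1,p}''(e_p)\bigr)_{p\in I}.
\]
By \eqref{eq:kpp}, \(\Delta A\) has a positive eigenvector with eigenvalue one. This is its Perron eigenvalue, and it is simple. By Sylvester's law of inertia, \(\Delta A\) has a second positive eigenvalue \(\varrho\), and necessarily \(\varrho<1\). A corresponding eigenvector \(\bv\) satisfies
\[
\bv^\top(A\Delta A-A)\bv=\varrho(\varrho-1)\,\bv^\top\Delta^{-1}\bv<0 .
\]
Extend \(\bv\) by zero and replace the arc by \(\bc(u)+\varepsilon\varphi(u)\bv\). For small \(\varepsilon>0\) the new curve is still a gauge. Taylor's formula gives \(w<0\) at every displaced point, and all other points lie in \(\gamma\setminus\{\be\}\). This proves \eqref{eq:goal}.

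If \(A\) is reducible, then \(\xi_1=\xi'+\xi''\), with nonzero summands depending on disjoint sets of variables. In the variables of \(\xi'\), replace \(c_p(u)\) by \(c_p(u+\varepsilon\varphi(u))\). At the new point, \(T_1\) is the sum of the tangent plane of \(\xi'\) at \(\bc(u+\varepsilon\varphi(u))\) and that of \(\xi''\) at \(\bc(u)\). Apply \eqref{eq:tangent} to each summand. The two parameters never vanish together, so at least one inequality is strict at \(\be\). Again \eqref{eq:goal} holds.

\subsection*{Strict inequality}

By \eqref{eq:goal}, \(W\le m\) on \(\gamma'\times\gamma^{n-1}\). Equations \eqref{eq:key} and \eqref{eq:optimal} then give \(\cG(\gamma',\gamma,\dots,\gamma)\ge F\). Suppose that equality holds, and let \(\bq_1,\dots,\bq_n\) be minimizing profiles. Then \(W=m\) almost everywhere along them, and each \(\alpha_p^*\) is a maximizer for the law of \(Q^{(p)}\). By strict concavity this law is \(\nu_p\), so the nondecreasing path \(Q^{(p)}\) is that of \(\bq^*\).

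The endpoints \(\bb_j=\bq_j(1-)\) consequently satisfy
\[
\sum_j\nabla\xi_j(\bb_j)=\nabla\xi(\be)=\nabla f(\be),\qquad W(\bb_1,\dots,\bb_n)=m .
\]
The maximum in \eqref{eq:W} is then attained at \(\be\), and
\[
\sum_jT_j(\be;\bb_j)=f(\be)+m=\xi(\be)=\sum_jk_j(\be).
\]
This contradicts \eqref{eq:tangent} and \eqref{eq:goal}, and proves \eqref{eq:overshoot}.

\subsection*{Deep Boltzmann machines}

Here \(\xi(\ba)=\frac12\ba^\top\Lambda M\ba\), and \(M\) is self-adjoint for the scalar product defined by \(\Lambda\). Let \(\bm\alpha^0\) be the martingales of \(\nu_p=\delta_0\), and let \(\chi^0\) and \(f^0\) be the associated functions. Then \(c_p(\alpha_p^0)=0\) and \(\partial_y\Phi_{\delta_0}=\tanh\). By (c), \(g_{\delta_0}'(0)=1\) and \(g_{\delta_0}'(t)<1\) for \(t>0\). Hence
\begin{equation}\label{eq:para}
\chi^0(t)<\tfrac12t^2\quad(t>0),\qquad f^0(\ba)>\tfrac12\ba^\top\Lambda\ba\quad(\ba\ne\zero),
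\end{equation}
and in both inequalities the two sides agree to second order at the origin.

If \(\rho(M)\le1\), then \(\max(\xi-f^0)=0\), so \(F\ge\cL(\bm\alpha^0)=F_0\). Every gauge contains \(\zero\), so \(\cG\le\cP(\zero)=F_0\). With \eqref{eq:upper}, this gives \eqref{eq:maxmin} for every grouping, and \(F=F_0\).

Let \(\rho(M)>1\). If \(\be=\zero\), then \(\bm\alpha^*=\bm\alpha^0\) and \(\zero\) maximizes \(\xi-f^0\). But \(\xi-f^0>0\) at small multiples of the Perron vector of \(M\). Thus \(\be\ne\zero\), and \eqref{eq:fixed} propagates positivity along the chain, so \(\be\in(0,1)^K\). Now \eqref{eq:overshoot} applies to any group with two positive eigenvalues. We also record that \(F<F_0\) here: at the zero profile \(W=0\le m\), and \eqref{eq:key} is strict because \(\nu_p\ne\delta_0\).

Finally, \(M_1\) is an irreducible symmetric tridiagonal matrix with zero diagonal. Its spectrum is simple and symmetric about zero, so it has \(\lfloor K/2\rfloor\) positive eigenvalues. The number of positive eigenvalues is subadditive. Any grouping with \(n<\lfloor K/2\rfloor\) therefore contains a matrix with at least two. This completes the proof of Theorem~\ref{thm:sharp}.

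\subsection*{Higher-order interactions}

If \(\Xi\) is log-concave, Theorem~\ref{thm:general}(i) applies. Otherwise its Hessian has at least two positive eigenvalues at some positive point. By homogeneity, we may take this point as the vector of layer proportions. The Gaussian maximum bound gives \(F\le\log2+\sqrt{2\xi(\one)\log2}\). Comparing with \eqref{eq:top}, we find \(\xi(\be)/\xi(\one)\to1\) as \(\beta\to\infty\). Every variable appears in \(\Xi\), so \(\be\to\one\). For large \(\beta\) the hypotheses of \eqref{eq:overshoot} hold with \(n=1\). This proves Theorem~\ref{thm:general}(ii).

\section{The convex--concave form}\label{sec:saddle}

Assume the hypotheses of Theorem~\ref{thm:saddle}. Only the variables \(I_j\) appearing in \(A_j\) matter for group \(j\). The linear form
\[
\tau_j(\bb)=\frac{\one^\top A_j\bb}{\one^\top A_j\one}
\]
has positive coefficients on \(I_j\). We may thus identify its gauge with a nondecreasing map \(\gamma_j:[0,1]\to[0,1]^{I_j}\) such that \(\tau_j(\gamma_j(t))=t\). These maps are uniformly Lipschitz and form a compact convex set. A profile on \(\gamma_j\) is \(\gamma_j\circ t_j\), where \(t_j\) is the quantile function of a probability measure \(\mu_j\) on \([0,1]\). In this way \eqref{eq:P} becomes a continuous function \(\cP(\bm\gamma,\bm\mu)\).

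For fixed \(\bm\gamma\), it is convex in \(\bm\mu\), because \eqref{eq:relax} is a partial minimum of a convex function. For fixed \(\bm\mu\), the paths \(Q^{(p)}\) are linear in \(\bm\gamma\), so the terms \(-\psi_p(Q^{(p)})\) are concave by (d). Since \(A_j\) has one positive eigenvalue and \(\one^\top A_j\one>0\), it is negative semidefinite on the kernel of \(\tau_j\). Thus \(\theta_j(\bb)=\bb^\top A_j\bb\) is concave on each level set of \(\tau_j\), and the correction term is concave too. Sion's theorem and Theorem~\ref{thm:main} give
\begin{equation}\label{eq:saddle}
F=\max_{\bm\gamma}\min_{\bm\mu}\cP(\bm\gamma,\bm\mu)=\min_{\bm\mu}\max_{\bm\gamma}\cP(\bm\gamma,\bm\mu).
\end{equation}

For \(n=1\) we have \(t_1=\sum_p\lambda_pQ^{(p)}/(2\xi(\one))\). At fixed gauge, the linear map \(\mu\mapsto(\nu_p)_p\) is therefore injective, and \(\cP(\gamma,\cdot)\) is strictly convex by (a). A maximum of strictly convex functions that is attained at every point is strictly convex. This proves Theorem~\ref{thm:saddle}.

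\section{Checks}\label{sec:checks}

\subsection*{One layer after the other}

Take \(K=2\) and \(\bq=(u,v)\). Let \(\gamma\) go from \((0,0)\) to \((1,0)\) and then to \((1,1)\), so that \(uv=v\) on \(\gamma\). Since \(\xi(\one)=\lambda_1d_1=\lambda_2d_2\),
\[
\cP=\log2+\lambda_1\Bigl(\frac{d_1}2\int_0^1v\,dx-\psi_1(d_1v)\Bigr)+\lambda_2\Bigl(\frac{d_2}2-\psi_2(d_2u)\Bigr).
\]
The first bracket is nonnegative by (a), and \(\psi_2\) is nondecreasing by \eqref{eq:onesite}. The minimum is at \((u,v)=(1,0)\), and
\[
\cG(\gamma)=\log2+\lambda_2\,\E\log\cosh\bigl(\eta_1\sqrt{d_2}\bigr).
\]
This is the elementary lower bound obtained by summing out the second layer and applying Jensen's inequality to the first.

\subsection*{The balanced gauge}

Let \(\cP^{\mathrm{SK}}_d\) and \(F^{\mathrm{SK}}_d\) be the Parisi functional and pressure for the covariance \(dq^2/2\). On the diagonal, \(\cP=\sum_p\lambda_p\cP^{\mathrm{SK}}_{d_p}(\mu)\). For \(K\le3\), Theorem~\ref{thm:main} gives
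\begin{equation}\label{eq:balanced}
F\ge\min_\mu\sum_p\lambda_p\cP^{\mathrm{SK}}_{d_p}(\mu)\ge\sum_p\lambda_pF^{\mathrm{SK}}_{d_p}.
\end{equation}
The last expression is a lower bound of the kind known from comparison with decoupled SK models~\cite{ACM,BatesSohn}. By uniqueness of the Parisi measure, the second inequality is strict unless these models all have the same Parisi measure.

For \(K=4\), even this gauge can overshoot. Take \(\lambda_p=1/4\), \(\beta_2=0\) and \(d_1=d_2<1<d_3=d_4\). The model consists of two independent square RBMs, so \(F=\sum_p\lambda_pF^{\mathrm{SK}}_{d_p}\) by the balanced reduction of~\cite{CIM}. One Parisi measure is \(\delta_0\) and the other is not. The first inequality in \eqref{eq:balanced} therefore fails, and by continuity it also fails for small \(\beta_2>0\).

\section{A selection test along one gauge}\label{sec:selection}

For \(K\le3\) and zero field, \eqref{eq:reversed} and \eqref{eq:stat} give a sufficient condition for physical selection: \emph{a stationary profile that minimizes \(\cP\) along a single gauge containing it has \(\cP=F\)}. By \eqref{eq:key} and \eqref{eq:Gdual}, minimality means that the profile takes its values among the maximizers of its own function \(W\) on that gauge. This is a one-dimensional condition. The profile \(\bq^*\) satisfies it, on a contact gauge containing its range.

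For \(K\ge4\), the same test misplaces the critical temperature. Fix couplings with \(\rho(M)=1\), and let \(W^0\) be the function \eqref{eq:W} for \(n=1\) and \(\bm\alpha^0\). Let \(\bv_1>0\) and \(\bv_2\) be \(\Lambda\)-orthonormal eigenvectors of \(M\), with eigenvalues \(1\) and \(\varrho\in(0,1)\). Apply \eqref{eq:contact} to \(\widehat f(\ba)=\frac12\ba^\top\Lambda\ba\), taking for \(C\) a segment from \(\zero\) to \(y_0\bv_1\). By \eqref{eq:W} and \eqref{eq:para}, \(W^0<0\) on the resulting gauge, except at \(\zero\). At nonzero points of the cube in the plane of \(\bv_1,\bv_2\), \eqref{eq:para} also gives
\[
W^0(y\bv_1+z\bv_2)<\tfrac12\varrho(\varrho-1)z^2 .
\]
Replace the initial segment by two segments meeting at \(\frac12y_0\bv_1+\varepsilon\bv_2\). For small \(\varepsilon>0\) this is a gauge \(\gamma\), on which \(W^0(\bb)\le-\delta|\bb|^2\) for some \(\delta>0\).

Multiplying all \(\beta_p\) by \(s\) changes \(W^0(\bb)\) by \(O(|s-1|\,|\bb|^2)\). For \(s\) slightly above one we still have \(W^0\le0\) on \(\gamma\), so \eqref{eq:key} gives \(\cG(\gamma)=F_0\). The zero profile is thus stationary and minimal along \(\gamma\), although \(F<F_0\). The splitting criterion of~\cite{FCBP}, which is not confined to one gauge, does detect this instability.

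\section{Relation with other variational formulations}\label{sec:relation}

\subsection*{Saddle points}

Min--max rules are known for the replica-symmetric functionals of bipartite and deep machines~\cite{BGG,Genovese}, and for the exact pressure on the Nishimori line~\cite{ACCM}. These problems are finite-dimensional. Mourrat~\cite[Section~6]{Mourrat21} described obstacles to variational formulas with replica symmetry breaking. In particular, \eqref{eq:hopf} is not valid in general in a strong field, whereas \eqref{eq:maxmin} keeps its form. Chen and Mourrat~\cite{CM} give a further formula for bipartite models with one centered Ising layer, using the convex conjugate of that layer's functional. In \eqref{eq:maxmin} with \(n=1\), the object extremized is the Parisi functional itself.

\subsection*{Martingales and potentials}

The closest results are the formulas \eqref{eq:hopf} and \eqref{eq:BM}, on which ours depend; we give no new proof that the pressure exists. The martingale representation originates in~\cite{Uninvert}. Related dual formulas and the relaxation to non-monotone laws appear in~\cite{Issa,CIMconvex}. Chen, Ho and Issa~\cite[Section~10]{CHI} combine the two convexity properties of \(\psi_p\) with rearrangement to pass from a Hopf formula to potentials and martingales. Section~\ref{sec:optimal} is a zero-field version of that passage, included because we need its optimizer. The tightening \eqref{eq:tighten} and the lattice property are standard in optimal transport and supermodular optimization~\cite{Carlier,Topkis}. To our knowledge, the reversed bound in an arbitrary gauge, the identities \eqref{eq:maxmin} and \eqref{eq:saddle}, and their converses are new.

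\section{Discussion}\label{sec:discussion}

A convex covariance lies above all its tangent planes, and every trial value is an upper bound. A log-concave homogeneous covariance has a complementary property: at each point it lies below one of its tangent planes along any prescribed gauge. Minimizing over cuts and exponents finds that plane, and the bound changes direction. The class includes all pure models, complete multipartite layer graphs with equal couplings, and all Lorentzian polynomials~\cite{BH} of degree at least two.

One family of cuts accounts for one positive direction of the coupling matrix. A chain of \(K\) layers has \(\lfloor K/2\rfloor\) such directions, which explains the change at four layers. The converse statements and the exchange of maximum and minimum have been proved only at zero field, since their proofs use convexity of \(\psi_p\) in the path.

\appendix

\section{A smooth arc through the top overlap}\label{app:arc}

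Let \(f\), \(m\) and \(Z\) belong to \(\bm\alpha^*\). Assume that \(\xi\) is connected and \(\be\in(0,1)^K\).

First, \(\be\) is the only point of \(Z\) with first coordinate \(e_1\). The set \(Z\) is closed under \(\vee\) and \(\wedge\), so otherwise there would be such a point \(\bb\ne\be\) comparable with \(\be\). By connectedness, there are \(p,p'\) with \(b_p=e_p\), \(b_{p'}\ne e_{p'}\), and \(\partial_p\partial_{p'}\xi>0\) on the open orthant. Then \(\partial_p\xi(\bb)\ne\partial_p\xi(\be)\), contradicting \eqref{eq:fixed}.

By (c) and \eqref{eq:fixed}, \(f\) is \(C^2\) near \(\be\). The Hessian \(S=\nabla^2(\xi-f)(\be)\) is negative semidefinite and irreducible, with nonnegative off-diagonal entries. By the Perron--Frobenius theorem, its principal submatrix \(S'\) on the indices \(2,\dots,K\) is negative definite. For small \(u\), every maximizer of \(\xi-f\) on the slice \(a_1=e_1+u\) is close to \(\be\), by compactness and the uniqueness just proved. The implicit function theorem shows that the maximizer \(\bc(u)\) is unique and \(C^1\), with
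\[
\dot\bc(0)=\bigl(1,\ (-S')^{-1}(S_{p1})_{p\ge2}\bigr).
\]
The matrix \((-S')^{-1}\) has positive entries on each irreducible block of \(S'\) and vanishes elsewhere. Each block contains an index \(p\) with \(S_{p1}>0\). Hence all components of \(\dot\bc\) are positive on some interval \(|u|\le u_0\).

Finally, let \(\widehat f\) be obtained from \(f+m\) by the single step \eqref{eq:tighten} with \(p=1\). Then \(\xi\le\widehat f\le f+m\), and \(\widehat f=\xi\) along the arc. Applying \eqref{eq:contact} with \(C\) equal to this arc gives the gauge used in Section~\ref{sec:overshoot}.

\end{document}
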